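# A note on which bootstrap moment to use for non-smooth M-estimators

Claude

*Autonomous unpublished manuscript*

**Summary:** Every absolute moment of a bootstrap M-estimator yields an estimator of the asymptotic standard deviation. This paper asks which of them is the most accurate. We consider $\sqrt n$-consistent M-estimators with a compact parameter space and a bounded score that has jumps, such as quantile regression with bounded regressors. For each fixed order $p\ge1$, the error is asymptotically normal at the rate $n^{-1/4}$. Under a non-degeneracy condition, which is automatic in our quantile regression setting, the limiting variance is strictly decreasing in $p$, and the bootstrap interquartile range is worse than all these moments. With one more degree of smoothness, a combination of two one-sided moments of order $n^{3/5}$ has error $O_p(n^{-2/5})$, although the resampling is neither smoothed nor reduced in size. For quantile regression, we also show that the bootstrap covariance matrix and the bias term of a bootstrap information criterion agree with explicit kernel estimators up to $o_p(n^{-1/4})$.

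*AMS 2010 subject classification:* 62F40, 62E20, 62G20

*Key words and phrases:* Bootstrap, M-estimator, moments, quantile regression, relative efficiency

## 1 Introduction

Kato (2011) gave conditions under which the conditional moments of a bootstrap M-estimator converge to those of its normal limit. His theorem covers non-smooth objective functions and moments of any order. Each $p\ge1$ thus provides a consistent standard error, namely the normalized $p$-th root of the $p$-th absolute bootstrap moment. The bootstrap interquartile range provides another. This paper asks which of them should be used.

For a normal sample, the second moment is the efficient choice (Fisher, 1920). Since the bootstrap distribution is nearly normal, one might expect the same answer here. We show that it is different when the score is bounded and has jumps. Under the conditions of Section 2, a higher moment is always strictly more accurate, and the interquartile range is worse than every moment of order $p\geq 1$ (Theorem 2.5). If the order grows with $n$ and the two tails are treated separately, even the rate improves, from $n^{-1/4}$ to $n^{-2/5}$ (Theorem 2.6).

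Later work on bootstrap moments of M-estimators is mostly of first order. Cheng (2015) extended Kato's theorem to semiparametric models and exchangeable weights. Hagemann (2017) treated clustered quantile regression. Hahn and Liao (2021) showed that bootstrap second moments can be conservative when uniform integrability fails. Chernozhukov et al. (2013) avoid uniform integrability by using the interquartile range, and our result quantifies the cost of that choice.

The closest second order results concern a single quantile. Hall and Martin (1988) found the $n^{-1/4}$ normal limit of the bootstrap variance, and Liu and Yang (2012) extended it to importance sampling. Falk and Reiss (1989) found the corresponding limit for the bootstrap distribution function. Faster rates have been obtained by changing the resampling scheme, through smoothing (Hall et al., 1989) or smaller resamples (Cheung and Lee, 2005). De Angelis et al. (1993) obtained the rates $n^{-1/4}$ and $n^{-2/5}$ for the distribution of the $L_1$ regression estimator, using unsmoothed and smoothed residual resampling respectively. The rate $n^{-2/5}$ is therefore familiar, and the point of Theorem 2.6 is that ordinary resampling attains it. We know of no earlier comparison across moment orders, even for the median, and of no limit law for the bootstrap covariance matrix in multiple quantile regression.

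Quantile regression is the main example. There the bootstrap is valued because it requires no density estimate. We show that, with bounded regressors and a Lipschitz conditional density, it implicitly computes a specific one. To order $n^{-1/4}$, the bootstrap covariance matrix is the sandwich estimator of Powell (1991) with a Gaussian kernel, where the bandwidth of each observation is the standard error of its fitted value. This is the estimator produced by the induced smoothing method of Brown and Wang (2005). A parallel result holds for the extended information criterion (EIC) of Ishiguro et al. (1997).

Section 2 contains the general results and their proofs. Section 3 treats quantile regression and EIC.

## 2 Main results

Let $X_1,\dots,X_n$ be independent with law $P$, and let $\mathbb P_n$ be their empirical measure. Let $\mathbb P_n^*$ be the empirical measure of $n$ independent draws from $\mathbb P_n$, in which $X_i$ appears $W_{ni}$ times. We write $P_W$ and $E_W$ for probability and expectation given the sample, and put $\mathbb G_n:=\sqrt n(\mathbb P_n-P)$ and $\mathbb G_n^*:=\sqrt n(\mathbb P_n^*-\mathbb P_n)$. For jointly measurable, $P$-integrable functions $m_\theta$, $\theta\in\Theta\subset\mathbb R^d$, let $\hat\theta_n$ and $\hat\theta_n^*$ be measurable minimizers of $\mathbb P_nm_\theta$ and $\mathbb P_n^*m_\theta$. Put
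$$h_n:=\sqrt n(\hat\theta_n-\theta_0),\qquad T:=\sqrt n(\hat\theta_n^*-\hat\theta_n),\qquad \chi(y;x):=I(y\le x)-I(y\le0).$$
We use the following conditions, in which $c$ and $K$ are positive constants.

**(A1)** $\Theta$ is compact and contains an open ball $\Theta_0$ centered at $\theta_0$. On $\Theta$, $|m_\theta-m_{\tilde\theta}|\le K\|\theta-\tilde\theta\|$ and $P(m_\theta-m_{\theta_0})\ge c\|\theta-\theta_0\|^2$.

**(A2)** There are jointly measurable $\mathbb R^d$-valued scores $\psi_\theta$, $\theta\in\Theta_0$, with $\|\psi_\theta\|\le K$. For each $\theta\in\Theta_0$ and $\delta>0$ there is a measurable $\omega_{\theta,\delta}\le2K$ such that $P\omega_{\theta,\delta}\le K\delta$, and $\|\psi_{\tilde\theta}-\psi_\theta\|\le\omega_{\theta,\delta}$ whenever $\|\tilde\theta-\theta\|\le\delta$.

**(A3)** Almost surely, $\|\mathbb P_n\psi_{\hat\theta_n}\|\le K/n$ if $\hat\theta_n\in\Theta_0$, and $\|\mathbb P_n^*\psi_{\hat\theta_n^*}\|\le K\max_iW_{ni}/n$ if $\hat\theta_n^*\in\Theta_0$.

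**(A4)** $P\psi_\theta=A(\theta-\theta_0)+O(\|\theta-\theta_0\|^2)$. The matrices $A$ and $B:=P\psi_{\theta_0}\psi_{\theta_0}'$ are symmetric and positive definite.

**(A5)** There is a finite measure $\nu$ on a bounded subset of $(\mathbb R^d\setminus\{0\})\times\mathbb R^d$ such that, for all $s,t\in\mathbb R^d$,
$$\lim_{\delta\downarrow0}\delta^{-1}P(\psi_{\theta_0+\delta s}-\psi_{\theta_0})(\psi_{\theta_0+\delta t}-\psi_{\theta_0})'=\iint\chi(y;v's)\chi(y;v't)\,ww'\,dy\,d\nu(v,w).$$

**(A6)** At $\theta_0$, $P\psi_\theta$ has a second order Taylor expansion with remainder $O(\|\theta-\theta_0\|^3)$, and $P\psi_\theta\psi_\theta'$ has a first order expansion with remainder $O(\|\theta-\theta_0\|^2)$.

Condition (A5) describes a score that jumps by $w$ when $\theta$ crosses a surface with normal $v$. Condition (A6) is used only when the order of the moment grows.

Put $C:=A^{-1}BA^{-1}$ and $\ell:=(\log n)^2$. The symbol $\lesssim$ hides constants that depend on neither $n$ nor the sample, and $n$ is taken large throughout. Fix a $1/n$-net $\theta_1,\dots,\theta_J$ of $\Theta_0$ with $J\lesssim n^d$, and put $\omega_j:=\omega_{\theta_j,1/n}$. We begin with three lemmas.

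**Lemma 2.1** *Assume (A1) and (A2). There are $\gamma>0$ and sets $\mathcal E_n$ of samples, with probability tending to one, on which*
$$\|h_n\|^2\le\ell,\quad E_W[e^{\gamma\|T\|^2}]\le n,\quad \max_j\mathbb P_n\omega_j\lesssim\frac\ell n,\quad \mathbb P_n\|\psi_\theta-\psi_{\tilde\theta}\|\lesssim\|\theta-\tilde\theta\|+\frac\ell n,\tag{2.1}$$
$$\|\mathbb G_n(\psi_\theta-\psi_{\tilde\theta})\|\lesssim\ell\,(\|\theta-\tilde\theta\|+n^{-1})^{1/2},\qquad|\mathbb G_nf_\theta|\lesssim\ell,\tag{2.2}$$
*for all $\theta,\tilde\theta\in\Theta_0$ and all products $f_\theta$ of at most three coordinates of $\psi_\theta$.*

*Suppose that the sample is in $\mathcal E_n$ and that the resample is drawn from a law $Q$ giving mass at most $2/n$ to each observation. Then, outside an event of probability $\lesssim n^{2d}e^{-\ell}$, we have $\max_iW_{ni}\lesssim\ell$, and (2.2) holds with $\sqrt n(\mathbb P_n^*-Q)$ in place of $\mathbb G_n$.*

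**Proof:** We first use Kato's peeling argument with exponential bounds. By Hoeffding's inequality, $\mathbb G_nm_\theta$ has sub-Gaussian increments with respect to $\|\theta-\tilde\theta\|$, and so does $\mathbb G_n^*m_\theta$ given the sample. By chaining (van der Vaart and Wellner, 1996, Corollary 2.2.5),
$$S(r):=\sup_{\|\theta-\theta_0\|\le r}|(\mathbb G_n+\mathbb G_n^*)(m_\theta-m_{\theta_0})|$$
has sub-Gaussian norm $\lesssim r$. If $x<\sqrt n\|\hat\theta_n^*-\theta_0\|\le2x$, then (A1) forces $S(2x/\sqrt n)\ge cx^2/\sqrt n$. This has probability at most $2e^{-c'x^2}$ for some $c'>0$. Summing over dyadic $x$, and treating $\hat\theta_n$ in the same way, we find $\gamma>0$ with $\sup_nE[e^{\gamma\|h_n\|^2}+e^{\gamma\|T\|^2}]<\infty$. Markov's inequality gives the first two bounds in (2.1).

For a bounded $f$, Bernstein's inequality gives $|\mathbb G_nf|\lesssim(\ell Pf^2)^{1/2}+\ell/\sqrt n$ outside an event of probability $2e^{-\ell}$. Apply it to $\omega_j$, $f_{\theta_j}$, $\|\psi_{\theta_j}-\psi_{\theta_k}\|$ and the coordinates of $\psi_{\theta_j}-\psi_{\theta_k}$. With (A2), this proves the remaining bounds on the net. They extend to $\Theta_0$ because $\|\psi_\theta-\psi_{\theta_j}\|\le\omega_j$ when $\|\theta-\theta_j\|\le1/n$.

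The same argument applies under $Q$, where the variances are bounded by (2.1). Finally, each $W_{ni}$ is binomial with mean at most 2. $\square$

From now on, conditional statements refer to samples in $\mathcal E_n$ and are uniform over them. We write $\tilde O(x_n)$ for a quantity that is $\lesssim x_n(\log n)^k$ for some fixed $k$. An event holds *with overwhelming probability* (w.o.p.) if its complement has conditional probability $O(n^{-L})$ for every $L$. For example, $\|T\|^2\le\ell$ w.o.p. Define
$$R_n(t):=\mathbb G_n(\psi_{\hat\theta_n+t/\sqrt n}-\psi_{\hat\theta_n})\quad\text{for }\|t\|\le\ell,$$
with $R_n(t):=0$ for other $t$ and off $\mathcal E_n$. Define $R_n^*$ in the same way with $\mathbb G_n^*$. Under (A1)–(A4), Lemma 2.1 gives, w.o.p. and for all $\|s\|,\|t\|\le\ell$,
$$\sqrt n\,\mathbb P_n\psi_{\hat\theta_n+t/\sqrt n}=At+R_n(t)+\tilde O(n^{-1/2}),\tag{2.3}$$
$$\|R_n(s)-R_n(t)\|+\|R_n^*(s)-R_n^*(t)\|\lesssim\ell n^{-1/4}\|s-t\|^{1/2}+\ell n^{-1/2}.\tag{2.4}$$

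Both processes are thus $\tilde O(n^{-1/4})$. The next lemma shows that $R_n^*$ acts as independent centered noise. We use the following consequence of Zaitsev (1987, Theorem 1.1) and Strassen's theorem. Let $V$ be a sum of independent centered vectors in $\mathbb R^k$ with norms at most $b$. For each $x>0$, $V$ can be coupled with a centered Gaussian vector $G$ of the same covariance so that
$$P(\|V-G\|>x)\le c_1k^{5/2}\exp\{-x/(c_2k^{5/2}b)\},\tag{2.5}$$
where $c_1$ and $c_2$ are absolute constants.

**Lemma 2.2** *Assume (A1)–(A4), and put $r_n:=n^{-1/4-1/(50d)}$. Given the sample, the resample can be realized together with $\xi\sim N(0,C)$ and a centered Gaussian field $\zeta$ independent of $\xi$, such that $\sup_t\|\zeta(t)\|$ is $\tilde O(n^{-1/4})$ in every $L^q$ and, w.o.p.,*
$$\|\mathbb G_n^*\psi_{\hat\theta_n}+A\xi\|+\sup_t\|R_n^*(t)-\zeta(t)\|+\|T-\xi+A^{-1}(R_n+\zeta)(\xi)\|\lesssim r_n.\tag{2.6}$$

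**Proof:** Take an $n^{-1/(20d)}$-net $t_1,\dots,t_M$ of $\{\|t\|\le\ell\}$ with $M=\tilde O(n^{1/20})$. Apply (2.5) to
$$V:=(\mathbb G_n^*\psi_{\hat\theta_n},R_n^*(t_1),\dots,R_n^*(t_M)),$$
with $k=d(M+1)$, $b$ of order $\sqrt{k/n}$ and $x=k^{5/2}b\ell$. We obtain a Gaussian vector $G=(G_0,\dots,G_M)$ with $\|V-G\|=\tilde O(n^{-7/20})$ w.o.p.

By Lemma 2.1, $B_n:=\operatorname{Var}(G_0)=B+\tilde O(n^{-1/2})$. For $j\ge1$, both $\operatorname{Var}(G_j)$ and $\Gamma_j:=\operatorname{Cov}(G_j,G_0)$ are $\tilde O(n^{-1/2})$, by the last bound in (2.1). Put
$$\xi:=-A^{-1}B^{1/2}B_n^{-1/2}G_0,\qquad\zeta(t):=G_j-\Gamma_jB_n^{-1}G_0,$$
where $t_j$ is the first net point nearest to $t$, and put $\zeta(t):=0$ for $\|t\|>\ell$. Then $\xi\sim N(0,C)$ and $\zeta$ is independent of $\xi$. The moment bound is the usual one for a maximum of polynomially many Gaussian variables. The first two terms of (2.6) are $\tilde O(n^{-1/4-1/(40d)})$ w.o.p., by (2.4).

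By (A3) and (2.3), w.o.p.,
$$AT+\mathbb G_n^*\psi_{\hat\theta_n}+R_n(T)+R_n^*(T)=\tilde O(n^{-1/2}).$$
Hence $T-\xi=\tilde O(n^{-1/4})$. By (2.4), replacing $T$ by $\xi$ in $R_n$ and $R_n^*$ costs $\tilde O(n^{-3/8})$. This bounds the third term. $\square$

The process in the next lemma is of the kind familiar from Bahadur–Kiefer representations (see Arcones, 1996).

**Lemma 2.3** *Assume (A1)–(A5). Then $\sup_tn^{1/4}\|R_n(t)\|/(1+\|t\|)=O_p(1)$. If $\mu$ is an $\mathbb R^d$-valued measure with $\int(1+\|t\|)\,d|\mu|<\infty$, then $n^{1/4}\int R_n'\,d\mu$ converges in law to a centered normal variable with variance*
$$\iint\Big\{\int\chi(y;v't)\,w'\mu(dt)\Big\}^2dy\,d\nu(v,w).\tag{2.7}$$

**Proof:** By (A2), each coordinate of the class $\{\psi_\theta-\psi_{\theta_0}:\|\theta-\theta_0\|\le\delta\}$ has an envelope of $L_2(P)$-norm $\lesssim\sqrt\delta$. It is covered by $O(\epsilon^{-2d})$ brackets of size $\epsilon\sqrt\delta$. Corollary 19.35 of van der Vaart (1998) gives, in outer expectation,
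$$E\sup_{\|\theta-\theta_0\|\le\delta}\|\mathbb G_n(\psi_\theta-\psi_{\theta_0})\|\lesssim\sqrt\delta.\tag{2.8}$$
Put $U_n(t):=n^{1/4}\mathbb G_n(\psi_{\theta_0+t/\sqrt n}-\psi_{\theta_0})$. Summing (2.8) over dyadic shells gives $\sup_{\|t\|\le2\ell}\|U_n(t)\|/(1+\|t\|)=O_p(1)$. By (A3), (A4) and (2.2), $h_n=-A^{-1}\mathbb G_n\psi_{\theta_0}+o_p(1)$. On $\mathcal E_n$ we have $n^{1/4}R_n(t)=U_n(h_n+t)-U_n(h_n)$ for $\|t\|\le\ell$, so the first assertion follows.

The same brackets and Theorem 19.28 of van der Vaart (1998) show that $U_n$ converges weakly, uniformly on compact sets, to a continuous centered Gaussian field $U$ with the covariance in (A5). The covariance between $U_n(t)$ and $\mathbb G_n\psi_{\theta_0}$ is $O(n^{-1/4})$. Hence $(U_n,h_n)$ converges jointly to $(U,h)$, with $h$ independent of $U$. Translation of $y$ in (A5) shows that $U$ has stationary increments. Thus $n^{1/4}R_n$ converges on compact sets to $U(h+\cdot)-U(h)$, which has the law of $U$.

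The first assertion makes the integral over $\{\|t\|>r\}$ negligible as $r\to\infty$. Fubini's theorem gives (2.7). $\square$

We now turn to the main results. Fix $a\in\mathbb R^d\setminus\{0\}$. The target is $\sigma:=(a'Ca)^{1/2}$. For $\xi\sim N(0,C)$, write
$$\xi=Nu_0+\xi_\perp,\qquad N:=a'\xi/\sigma,\qquad u_0:=Ca/\sigma.$$
Then $N$ is standard normal and independent of $\xi_\perp$. Let $\phi$ and $\Phi$ be its density and distribution function, and put $z_\alpha:=\Phi^{-1}(\alpha)$ and $\mu_p:=E|N|^p$. Let $q_\alpha^*$ be the conditional $\alpha$-quantile of $a'T$. The symbol $E_\xi$ integrates over $\xi$ with the sample fixed.

**Theorem 2.4** *Assume (A1)–(A4).*

*(a) If $g$ is a polynomial, or $g(t)=|a't|^p$ with fixed $p\ge1$, then*
$$E_W[g(T)]=E[g(\xi)]-E_\xi[\nabla g(\xi)'A^{-1}R_n(\xi)]+o_p(n^{-1/4}).$$

*(b) For fixed $\alpha\in(0,1)$,*
$$q_\alpha^*=\sigma z_\alpha-E_\xi[a'A^{-1}R_n(z_\alpha u_0+\xi_\perp)]+o_p(n^{-1/4}).$$

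**Proof:** We work with the coupling of Lemma 2.2, and expectations are conditional on the sample. All variables below have moments bounded by powers of $n$, so the exceptional events contribute $O(n^{-L})$ for every $L$.

Part (a): Write $g(T)=g(\xi)+\nabla g(\xi)'(T-\xi)+\varepsilon$. W.o.p., $\varepsilon$ is $\tilde O(n^{-1/2})$ for a polynomial and $\tilde O(n^{-\min(p,2)/4})$ for $p>1$. For $p=1$,
$$|\varepsilon|\le2|a'(T-\xi)|\,I(|a'\xi|\le|a'(T-\xi)|),$$
which has expectation $\tilde O(n^{-1/2})$. Now insert (2.6). The term $\nabla g(\xi)'A^{-1}\zeta(\xi)$ has mean zero, because $\zeta$ is centered and independent of $\xi$.

Part (b): Put $D:=a'A^{-1}(R_n+\zeta)(z_\alpha u_0+\xi_\perp)$. This variable is independent of $N$, and it is $\tilde O(n^{-1/4})$ both w.o.p. and in $L^2$. Let $|x-\sigma z_\alpha|\le n^{-1/5}$.

If $|N-z_\alpha|\le n^{-1/6}$, then (2.4) and (2.6) give $a'T=\sigma N-D+O(r_n)$ w.o.p. If $|N-z_\alpha|>n^{-1/6}$, then w.o.p. both $a'T-x$ and $\sigma N-D-x$ have the sign of $N-z_\alpha$. Therefore, uniformly in $x$,
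$$P_W(a'T\le x)=E\,\Phi\Big(\frac{x+D}\sigma\Big)+O(r_n)=\alpha+\frac{\phi(z_\alpha)}\sigma(x-\sigma z_\alpha+E D)+O(r_n).$$
It follows that $q_\alpha^*=\sigma z_\alpha-ED+O(r_n)$. Again $\zeta$ contributes nothing to $ED$. $\square$

The estimators to be compared are
$$\hat\sigma_p:=\big(E_W|a'T|^p/\mu_p\big)^{1/p},\qquad\hat\sigma_{\rm IQR}:=(q_{3/4}^*-q_{1/4}^*)/(2z_{3/4}).$$
To them we attach the even probability densities
$$\kappa_p(y):=\mu_p^{-1}\int_{|y|}^\infty s^{p-1}\phi(s)\,ds,\qquad\kappa_{\rm IQR}(y):=I(|y|\le z_{3/4})/(2z_{3/4}).$$
Note that $\kappa_2=\phi$. For $\eta$ with density $\kappa$, independent of $N$, let $\kappa^{(\rho)}$ be the density of $\rho\eta+\sqrt{1-\rho^2}N$. Put $s_v:=(v'Cv)^{1/2}$, $\rho_v:=a'Cv/(\sigma s_v)$ and
$$V(\kappa):=\int(a'A^{-1}w)^2\rho_v^2\,s_v\,\|\kappa^{(\rho_v)}\|_{L^2}^2\,d\nu(v,w).$$

**Theorem 2.5** *Assume (A1)–(A5).*

*(a) For each fixed $p\ge1$,*
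$$n^{1/4}(\hat\sigma_p-\sigma)\xrightarrow{d}N(0,V(\kappa_p)),\qquad n^{1/4}(\hat\sigma_{\rm IQR}-\sigma)\xrightarrow{d}N(0,V(\kappa_{\rm IQR})).$$

*(b) Suppose that $(a'A^{-1}w)(a'Cv)$ does not vanish $\nu$-almost everywhere. Then*
$$V(\kappa_{\rm IQR})>V(\kappa_p)>V(\kappa_q)>0\qquad\text{whenever }1\le p<q,$$
*and $V(\kappa_p)=O(p^{-1/2})$ as $p\to\infty$.*

*(c) The matrix $\hat C^*:=E_W[TT']$ satisfies*
$$\hat C^*=C-A^{-1}\Delta_nC-C\Delta_n'A^{-1}+o_p(n^{-1/4}),\qquad\Delta_n:=E_\xi[R_n(\xi)\xi']C^{-1}.$$
*Moreover, $n^{1/4}\Delta_n$ converges in law to a centered Gaussian matrix $\Delta$ such that, for every matrix $H$,*
$$\operatorname{Var}\operatorname{tr}(H'\Delta)=\frac1{2\sqrt\pi}\int\frac{(w'Hv)^2}{s_v}\,d\nu(v,w).$$

The theorem says that each estimator behaves like a kernel estimator of $A$, with a bandwidth of order $n^{-1/2}$. Such a bandwidth is much too small, so the bias is negligible and a wider kernel is better. Higher moments have wider kernels. When $d=1$, we have $\rho_v=\pm1$. Since $\kappa_4(y)=(y^2+2)\phi(y)/3$, this gives
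$$V(\kappa_{\rm IQR}):V(\kappa_2):V(\kappa_4)=\frac{\sqrt\pi}{z_{3/4}}:1:\frac34\approx2.63:1:0.75.$$

**Proof of Theorem 2.5:** Part (a): Let $S$ be independent of $\xi_\perp$. For $\hat\sigma_p$, let $S$ have density $2s^p\phi(s)/\mu_p$ on $(0,\infty)$. For $\hat\sigma_{\rm IQR}$, let $S=z_{3/4}$. Theorem 2.4, with the delta method in the first case, gives
$$\hat\sigma-\sigma=-E\Big[a'A^{-1}\frac{R_n(\xi_\perp+Su_0)-R_n(\xi_\perp-Su_0)}{2S}\Big]+o_p(n^{-1/4}),$$
where the expectation is over $(S,\xi_\perp)$. Since $E[S^{-1}]<\infty$, Lemma 2.3 applies.

Let $\Upsilon$ be an independent uniform variable on $[-1,1]$. Then $S\Upsilon$ has density $\kappa$, equal to $\kappa_p$ or $\kappa_{\rm IQR}$. Up to sign, the inner integral in (2.7) is $(a'A^{-1}w)(v'u_0)$ times the density of $v'\xi_\perp+(v'u_0)S\Upsilon$ at $y$. We have $v'u_0=\rho_vs_v$ and $\operatorname{Var}(v'\xi_\perp)=s_v^2(1-\rho_v^2)$. That density is therefore $s_v^{-1}\kappa^{(\rho_v)}(y/s_v)$, and (2.7) equals $V(\kappa)$.

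Part (b): We use a peakedness comparison in the manner of Birnbaum (1948). Let $\eta_1,\eta_2$ have distinct bounded even densities that are non-increasing on $[0,\infty)$, with $|\eta_1|$ stochastically smaller than $|\eta_2|$. Fix $\rho\ne0$, and let $k_i$ be the density of $\rho\eta_i+\sqrt{1-\rho^2}N$. The density $g$ of $\rho\eta_2+\sqrt{2(1-\rho^2)}N$ is even and non-increasing on $[0,\infty)$, since convolution preserves this property. Hence
$$\langle k_1,k_2\rangle=E[g(\rho\eta_1)]\ge E[g(\rho\eta_2)]=\|k_2\|_{L^2}^2.$$
Consequently,
$$\|k_1\|_{L^2}^2-\|k_2\|_{L^2}^2\ge\|k_1-k_2\|_{L^2}^2>0.$$
The last inequality is strict because the Gaussian characteristic function has no zeros.

The law of $S$ has a monotone likelihood ratio in $p$, so the comparison applies to $(\kappa_p,\kappa_q)$. It also applies to $(\kappa_{\rm IQR},\kappa_1)$, because $\sup\kappa_1=\sqrt{\pi/8}<1/(2z_{3/4})$. Integrating against $\nu$ gives the strict inequalities. Finally,
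$$|\rho|\,\|\kappa_p^{(\rho)}\|_{L^2}^2\le\kappa_p(0)=\mu_{p-1}/(2\mu_p)=O(p^{-1/2}).$$

Part (c): The expansion is Theorem 2.4(a) with $g(t)=t_jt_k$. The limit follows from Lemma 2.3, the Cramér–Wold device and the identity
$$E[\chi(y;v'\xi)\xi']C^{-1}=v's_v^{-1}\phi(y/s_v).\tag{2.9}$$
$\square$

Part (b) suggests letting $p$ grow. High moments are sensitive to the skewness of the bootstrap distribution, but its leading effects on the two tails are opposite. We therefore take a geometric mean:
$$\tilde\sigma_p:=(2/\mu_p)^{1/p}\big\{E_W[(a'T)_+^p]\;E_W[(a'T)_-^p]\big\}^{1/(2p)}.$$

**Theorem 2.6** *Assume (A1)–(A4) and (A6). If $p=p_n$ and $p_n/n^{3/5}$ is bounded away from zero and infinity, then $\tilde\sigma_p-\sigma=O_p(n^{-2/5})$.*

**Proof:** Put $\delta:=\sqrt{p/n}$, which is of order $n^{-1/5}$. We show that there is a homogeneous cubic polynomial $c_3$, not depending on $a$, such that
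$$p^{-1}\log E_W[(a'T)_+^p]=\log(\sigma\sqrt p)-\tfrac12-\delta c_3(u_0)+O_p(\delta^2).\tag{2.10}$$
Replacing $a$ by $-a$ changes the sign of $u_0$, and hence of $c_3(u_0)$. Stirling's formula gives $p^{-1}\log(\mu_p/2)=\log\sqrt p-\frac12+O(1/p)$. The theorem thus follows from (2.10).

Choose $L\ge\|u_0\|$ with $L^2\ge1/(2\gamma)$ and $\|a\|Le^{-\gamma L^2}\le\sigma/e$. By (2.8), we may restrict attention to samples in $\mathcal E_n$ for which
$$\sup_{\|\theta-\theta_0\|\le(L+2)\delta}\|\mathbb G_n(\psi_\theta-\psi_{\theta_0})\|\le K_1\sqrt\delta,$$
where $K_1$ is an arbitrarily large constant. The constants below may depend on $K_1$.

*Step 1: the rate function.* For $\|x\|\le L+1$, write $\psi^x:=\psi_{\hat\theta_n+\delta x}$ and
$$I_n(x):=-\min_\lambda\log\mathbb P_ne^{\lambda'\psi^x}.$$
This is the exponent used in saddlepoint approximations for M-estimators (Robinson et al., 2003). Since $\sqrt{\delta/n}\lesssim\delta^3$, (A3), (A6) and Lemma 2.1 give, uniformly in $x$,
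$$\mathbb P_n\psi^x=\delta Ax+\delta^2A_2(x)+O(\delta^3),\qquad\mathbb P_n\psi^x\psi^{x\prime}=B+\delta B_1(x)+O(\delta^2),$$
where $A_2$ is quadratic and $B_1$ is linear. The third moments of $\psi^x$ under $\mathbb P_n$ are within $O(\delta)$ of those of $\psi_{\theta_0}$ under $P$.

The convex function $\lambda\mapsto\log\mathbb P_ne^{\lambda'\psi^x}$ has gradient $O(\delta)$ at zero. Its Hessian is uniformly positive definite on the unit ball. It therefore has a minimizer $\lambda_x=O(\delta)$, and the first order condition gives $\lambda_x=-\delta B^{-1}Ax+O(\delta^2)$. For bounded $y$, Taylor's formula gives
$$\log\mathbb P_ne^{\delta y'\psi^x}=\delta^2\{y'Ax+\tfrac12y'By\}+\delta^3\{y'A_2(x)+\tfrac12y'B_1(x)y+\tfrac16P(y'\psi_{\theta_0})^3\}+O(\delta^4).$$
Replacing $y=\lambda_x/\delta$ by $-B^{-1}Ax$, which minimizes the first bracket, costs $O(\delta^4)$. Hence, for a cubic form $c_3$ determined by $P$,
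$$nI_n(x)=p\{\tfrac12x'C^{-1}x+\delta c_3(x)+O(\delta^2)\}.\tag{2.11}$$

*Step 2: the upper bound.* The function $r^pe^{-\gamma r^2}$ decreases for $r\ge L\sqrt p$. By (2.1),
$$E_W[|a'T|^pI(\|T\|>L\sqrt p)]\le n(\sigma\sqrt p)^pe^{-p},$$
which is negligible for (2.10). If $\|T\|\le L\sqrt p$, then one of the events $F_j:=\{\|\hat\theta_n^*-\theta_j\|\le1/n\}$ occurs, with $\theta_j=\hat\theta_n+\delta x_j$ and $\|x_j\|\le L+1$.

Put $\lambda=\lambda_{x_j}$. On $F_j$, (A2) and (A3) show that $\sum_iW_{ni}y_{ik}\ge0$ for some $k\le n$, where
$$y_{ik}:=\lambda'\psi_{\theta_j}(X_i)+\|\lambda\|\{\omega_j(X_i)+KI(i=k)\}.$$
Markov's inequality and (2.1) give
$$P_W(F_j)\le\sum_{k=1}^n\Big(\frac1n\sum_{i=1}^ne^{y_{ik}}\Big)^n\le n\{e^{-I_n(x_j)}+O(\ell/n)\}^n\le e^{-nI_n(x_j)+O(\ell)}.$$
On $F_j$ we also have $a'T\le\sqrt p\,a'\tilde x_j$, where $\tilde x_j:=x_j+a/(n\delta\|a\|)=x_j+O(\delta^4)$. There are $O(n^d)$ indices $j$, and $\ell\lesssim p\delta^2$. By (2.11), the left side of (2.10) is at most
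$$\log\sqrt p+\sup_{\|x\|\le L+2}\{\log(a'x)_+-\tfrac12x'C^{-1}x-\delta c_3(x)\}+O(\delta^2).$$
The inequality $\log(a'x)_+\le\log\sigma+a'x/\sigma-1$ yields
$$\log(a'x)_+-\tfrac12x'C^{-1}x\le\log\sigma-\tfrac12-\tfrac12(x-u_0)'C^{-1}(x-u_0).$$
Since $\delta|c_3(x)-c_3(u_0)|\lesssim\delta\|x-u_0\|$, the supremum is at most $\log\sigma-\frac12-\delta c_3(u_0)+O(\delta^2)$.

*Step 3: the lower bound.* Put $\bar\theta:=\hat\theta_n+\delta u_0$ and $\lambda:=\lambda_{u_0}$. Define $Q$ by
$$dQ/d\mathbb P_n:=\exp\{\lambda'\psi_{\bar\theta}+I_n(u_0)\}=1+O(\delta).$$
Then $Q\psi_{\bar\theta}=0$ and $\mathbb P_n(dQ/d\mathbb P_n)^2=1+O(\delta^2)$. Draw the resample from $Q$. In this step, "w.o.p." refers to $Q^n$. By the Cauchy–Schwarz inequality and (2.1),
$$Q^n(\|T\|^2>\ell p)\le\{e^{O(p)}\,n\,e^{-\gamma\ell p}\}^{1/2}.$$
Thus $e_n:=\hat\theta_n^*-\bar\theta$ is $\tilde O(\delta)$ w.o.p.

Put $f:=\psi_{\hat\theta_n^*}-\psi_{\bar\theta}$, and decompose
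$$\mathbb P_n^*\psi_{\hat\theta_n^*}=\mathbb P_n^*\psi_{\bar\theta}+Pf+(\mathbb P_n-P)f+(Q-\mathbb P_n)f+(\mathbb P_n^*-Q)f.$$
The left side is controlled by (A3), the term $Pf$ by (A6), and the last three terms by Lemma 2.1. We obtain, w.o.p.,
$$Ae_n=-\mathbb P_n^*\psi_{\bar\theta}+\tilde O\big(\delta\|e_n\|+\sqrt{\|e_n\|/n}+n^{-1}\big)+O(\|e_n\|^3+\delta^3).$$
Lemma 2.1 also gives $\mathbb P_n^*\psi_{\bar\theta}=\tilde O(n^{-1/2})$, so $e_n=\tilde O(n^{-1/2})$. Substituting this back gives $e_n=-A^{-1}\mathbb P_n^*\psi_{\bar\theta}+O(\delta^3)$.

Now $a'T=\sigma\sqrt p\,\{1+a'e_n/(\sigma\delta)\}$, and $p\|e_n/\delta\|^2=\tilde O(1)$. Hence, on an event $F$ of overwhelming probability,
$$(a'T)_+^p\,\frac{d\mathbb P_n^n}{dQ^n}=\exp\{p\log(\sigma\sqrt p)-nI_n(u_0)+\Xi+O(p\delta^2)\},$$
where
$$\Xi:=-\{n\lambda+pA^{-1}a/(\sigma\delta)\}'\,\mathbb P_n^*\psi_{\bar\theta}.$$
Under $Q^n$, the variable $\Xi$ has mean zero and $|\Xi|\lesssim n$. Its conditional mean given $F$ is therefore $o(1)$. Jensen's inequality gives $\int_Fe^\Xi\,dQ^n\ge1-o(1)$. With (2.11) and $u_0'C^{-1}u_0=1$, this proves the lower bound in (2.10). $\square$

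We add a few comments on the scope of these results. Condition (A1) is Kato's global growth condition together with his Lipschitz condition, the latter with a constant Lipschitz coefficient. Boundedness is what supplies the exponential estimates, and we have not tried to relax it.

The results concern exact conditional moments and quantiles. For fixed $p$, simulation error is of smaller order once the number of replications is much larger than $\sqrt n$. The moments in Theorem 2.6 are determined by rare resamples and cannot be computed by plain simulation. For a sample quantile they are explicit finite sums, since the bootstrap law is given by binomial probabilities. Finally, we compare the accuracy of standard errors, and make no claim about the coverage of the resulting intervals.

## 3 Applications

### 3.1 Quantile regression

Let $X=(Y,Z)$ with $Y\in\mathbb R$ and $Z\in\mathbb R^d$, and fix $\tau\in(0,1)$. We write $\beta$ for the parameter and take
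$$m_\beta(y,z):=\varrho_\tau(y-z'\beta)-\varrho_\tau(y-z'\beta_0),\qquad\psi_\beta(y,z):=z\{I(y\le z'\beta)-\tau\},$$
where $\varrho_\tau(u):=\{\tau-I(u\le0)\}u$. The linear model may be misspecified. We assume the following.

**(Q1)** The parameter space is compact and convex, and has an interior point $\beta_0$ with $P\psi_{\beta_0}=0$.

**(Q2)** $Z$ is bounded.

**(Q3)** The conditional density $f(y|z)$ of $Y$ is bounded and Lipschitz in $y$, uniformly in $z$. With $f_0(Z):=f(Z'\beta_0|Z)$, the matrix $A:=E[f_0(Z)ZZ']$ is positive definite.

**(Q4)** $\partial f(y|z)/\partial y$ exists and is Lipschitz in $y$, uniformly in $z$.

For a positive definite matrix $\Sigma$, define
$$\hat A(\Sigma):=\frac1n\sum_{i:Z_i\ne0}\frac1{b_i}\phi\Big(\frac{Y_i-Z_i'\hat\beta_n}{b_i}\Big)Z_iZ_i',\qquad b_i:=(Z_i'\Sigma Z_i/n)^{1/2},$$
and put $\hat B:=\mathbb P_n\psi_{\hat\beta_n}\psi_{\hat\beta_n}'$.

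**Corollary 3.1** *Assume (Q1)–(Q3). For every $a\ne0$, all conclusions of Theorems 2.4 and 2.5 hold, including the strict inequalities, and*
$$V(\kappa_2)=\frac1{2\sqrt\pi\,\sigma^2}E\Big[f_0(Z)\frac{(a'A^{-1}Z)^2(a'CZ)^2}{(Z'CZ)^{1/2}}I(Z\ne0)\Big].\tag{3.1}$$
*If $\hat\Sigma$ is any consistent estimator of $C$, then*
$$\hat C^*=\hat A(\hat\Sigma)^{-1}\hat B\,\hat A(\hat\Sigma)^{-1}+o_p(n^{-1/4}).\tag{3.2}$$
*If (Q4) also holds, then the conclusion of Theorem 2.6 holds.*

**Proof:** The function $m_\beta$ is uniformly Lipschitz in $\beta$. Its expectation is convex, with zero gradient and Hessian $A$ at $\beta_0$. This gives quadratic growth near $\beta_0$, and then, by convexity, on the whole compact parameter space. Thus (A1) holds. For (A2), take $\omega_{\beta,\delta}:=\|z\|I(|y-z'\beta|\le\delta\|z\|)$.

Any $d+1$ of the $Z_i$ are linearly dependent, and the $Y_i$ have conditional densities. Hence, almost surely, no hyperplane $y=z'\beta$ contains more than $d$ observations. The subgradient condition at an interior minimizer then gives (A3).

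Let $F(y|z)$ be the conditional distribution function. We have
$$P\psi_\beta=E[Z\{F(Z'\beta|Z)-\tau\}],\qquad P\psi_\beta\psi_\beta'=E[ZZ'\{(1-2\tau)F(Z'\beta|Z)+\tau^2\}],$$
and $B\ge\min(\tau,1-\tau)^2E[ZZ']$. This gives (A4), and also (A6) under (Q4). Since
$$\psi_{\beta_0+\delta t}-\psi_{\beta_0}=z\,\chi(y-z'\beta_0;\delta z't),$$
(A5) holds with $\nu$ equal to the law of $(Z,Z)$ on $\{Z\ne0\}$, weighted by $f_0(Z)$. The non-degeneracy condition holds because
$$\int(a'A^{-1}w)(v'Ca)\,d\nu=a'Ca>0.$$
Formula (3.1) follows from $\kappa_2^{(\rho)}=\phi$.

It remains to prove (3.2). Let $\phi_\Sigma$ be the $N(0,\Sigma)$ density. By (2.9), with $\Sigma$ in place of $C$, and then by (2.3),
$$\hat A(\Sigma)=-\sqrt n\int\mathbb P_n\psi_{\hat\beta_n+t/\sqrt n}\nabla\phi_\Sigma(t)'\,dt=A-\int R_n(t)\nabla\phi_\Sigma(t)'\,dt+\tilde O(n^{-1/2}),$$
uniformly for $\Sigma$ near $C$. The region $\|t\|>\ell$ is negligible because $\psi_\beta$ is bounded. As $\Sigma\to C$, we have $\int(1+\|t\|)\|\nabla\phi_\Sigma-\nabla\phi_C\|\,dt\to0$. The first assertion of Lemma 2.3 now gives
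$$\hat A(\hat\Sigma)=A+\Delta_n+o_p(n^{-1/4}).\tag{3.3}$$
The left side is symmetric, and $\hat B=B+\tilde O(n^{-1/2})$ on $\mathcal E_n$. Expanding the inverses and comparing with Theorem 2.5(c) proves (3.2). $\square$

For $Z=1$, the limiting variance of $n^{1/4}(\hat\sigma_2^2-\sigma^2)$ is
$$4\sigma^2V(\kappa_2)=2\pi^{-1/2}\{\tau(1-\tau)\}^{3/2}f(\beta_0)^{-4},$$
which is the constant of Hall and Martin (1988).

In regression, (3.1) has a further consequence. Append a bounded, centered vector $\tilde Z$ of regressors that is independent of $(Y,Z)$ and has a nonsingular covariance matrix. The new $A$, $B$ and $C$ are block diagonal, so $\sigma$ is unchanged for any contrast of the original coefficients. The only change in (3.1) is that $Z'CZ$ becomes $Z'CZ+\tilde Z'\tilde C\tilde Z$, where $\tilde C$ is the new block of $C$. Adding pure noise regressors therefore strictly reduces the limiting variance of the bootstrap standard error, because it widens the implicit bandwidths.

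The exponent $2/5$ cannot be improved uniformly under (Q1)–(Q4), by the usual two-point argument. Take $Z=1$ and a density $f$ satisfying these conditions. Let $k$ be smooth, even and compactly supported, with $\int k=0$ and $k(0)\ne0$. Put
$$f_n(y):=f(y)+n^{-2/5}k(n^{1/5}(y-\beta_0)).$$
For large $n$, these densities have the same $\tau$-quantile as $f$ and satisfy the conditions with common constants. Their $\chi^2$ divergence from $f$ is $O(1/n)$, so no sequence of tests separates $f_n$ from $f$ consistently. Yet their values of $\sigma$ differ by order $n^{-2/5}$. No estimator can therefore have error $o_p(n^{-2/5})$ under both $f$ and $f_n$.

### 3.2 EIC

For the loss $m_\theta$, the bootstrap bias term of EIC is
$$\hat b^*:=nE_W[(\mathbb P_n-\mathbb P_n^*)m_{\hat\theta_n^*}].$$
Kato (2011) discussed its convergence to $b:=\operatorname{tr}(BA^{-1})$ for smooth likelihoods. Lemma 2.2 gives its error when the score has jumps.

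**Corollary 3.2** *Assume (A1)–(A5), and suppose that*
$$m_{\tilde\theta}-m_\theta=\int_0^1(\tilde\theta-\theta)'\psi_{\theta+s(\tilde\theta-\theta)}\,ds\qquad(\theta,\tilde\theta\in\Theta_0).$$
*Then $\hat b^*=b-\operatorname{tr}(C\Delta_n)+o_p(n^{-1/4})$, and*
$$n^{1/4}(\hat b^*-b)\xrightarrow{d}N\Big(0,\ \frac1{2\sqrt\pi}\int\frac{(w'Cv)^2}{s_v}\,d\nu\Big).$$
*For quantile regression under (Q1)–(Q3), the limiting variance is $(2\sqrt\pi)^{-1}E[f_0(Z)(Z'CZ)^{3/2}]$, and for any consistent estimator $\hat\Sigma$ of $C$,*
$$\hat b^*=\operatorname{tr}\{\hat B\hat A(\hat\Sigma)^{-1}\}+o_p(n^{-1/4}).$$

**Proof:** Since $E_W[\mathbb G_n^*m_{\hat\theta_n}]=0$, the term $\hat b^*$ is the conditional mean of $-\sqrt n\,\mathbb G_n^*(m_{\hat\theta_n^*}-m_{\hat\theta_n})$. This variable is $O(n)$ by (A1). By (2.4) and (2.6), w.o.p. it equals
$$-T'\Big\{\mathbb G_n^*\psi_{\hat\theta_n}+\int_0^1R_n^*(sT)\,ds\Big\}=\xi'A\xi-\xi'(R_n+\zeta)(\xi)-\xi'\int_0^1\zeta(s\xi)\,ds+\tilde O(r_n).$$
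The terms involving $\zeta$ have mean zero. Also $E[\xi'A\xi]=b$ and $E_\xi[\xi'R_n(\xi)]=\operatorname{tr}(C\Delta_n)$. This proves the expansion, and Theorem 2.5(c) gives the limit.

The check loss satisfies the integral identity. By (3.3),
$$\operatorname{tr}\{\hat B\hat A(\hat\Sigma)^{-1}\}=b-\operatorname{tr}(C\Delta_n)+o_p(n^{-1/4}),$$
which proves the last assertion. $\square$
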